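# Counterfactual Evidence in Empty Regions: Minimax Widths for Random Probes under Bounded Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Support-aware counterfactual analysis (SACA) reports the different-outcome probability of a distance–direction region only when enough cases fall inside it. For cones of fixed half-angle $\psi<\pi/2$ and a bounded directional density, this takes a sample exponential in the dimension $m$. We determine how far the requirement can be lowered when the $T$ probe directions are random and the density lies between $1/R$ and $R$. Outcomes are unrestricted, and $m\to\infty$ with the other parameters fixed. With $m^k\ll n\ll m^{k+1}$ cases at the probed distance, all regions are empty with high probability. Yet the smallest width that covers them all with probability $1-\delta$, over the sample and the directions, has order
$$\min\{1,\ (\cos\psi)^{k+1}\sqrt{\log(2T/\delta)}\}.$$
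A polynomial sample therefore suffices, and its optimal exponent grows as $\log\log(T/\delta)$. Polynomial regression needs degree at least of order $\sqrt{\log(T/\delta)}$. For uniformly distributed cases, acquisition from a pool of $M=ne^{o(m)}$ cases replaces $m$ by $m/\log(eM/n)$, with bounds that match up to a factor depending on $T$ and $\delta$. Exponentially many cases remain necessary if the directions are fixed or the density bound is dropped. The main upper bound gives no explicit threshold on $m$, and we have no efficient algorithm that attains it.

## 1 Introduction

Counterfactual explanations (Wachter et al., 2018) raise a statistical question: *how often do comparable cases in a given direction receive a different outcome?* SACA (Anonymous, 2027) answers it with the proportion of such cases in a narrow distance band and a cone around the query. It abstains when the region holds too few cases, and it acquires labels inside the region to close the gap. In high dimension, it samples the cone directions at random.

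Consider a denied applicant described by many features. A $60^\circ$ cone covers an exponentially small fraction of all directions, so even a large database may contain no applicant inside it. SACA then abstains, and its acquisition rule finds no candidate to label. Its implementation avoids this by projecting onto ten principal components, which changes the quantity being estimated. Whether the original quantity can be certified is left unanswered.

We show that it can, under SACA's assumption that the density is bounded above and below, provided the ratio of the bounds stays fixed as $m$ grows. Averaging over a cone damps patterns of degree $j$ by about $(\cos\psi)^j$. Cases outside the cone can therefore reveal most of what matters inside it. The difficulty is simultaneous accuracy: the residual of a polynomial fit is small on average but has heavy tails across directions. We instead fit a distribution that matches the sample on all sets cut out by polynomials of degree $k$. An inverse theorem shows that the remaining error is asymptotically sub-Gaussian over a random direction.

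In this high-dimensional limit, the resulting width is minimax-optimal up to a factor depending only on the density bounds. For uniformly distributed cases, the lower bound also covers outcome-adaptive acquisition, and an outcome-blind rule attains it up to a factor depending on $T$ and $\delta$. These guarantees average over the random directions, and we prove that this cannot be avoided. The results identify **when an empty region can be reported**, **how accurately**, and **how much acquisition can add**.

## 2 Problem Formulation

**Regions.** Fix a query $(\mathbf x,y)$ and a distance band around it. For a case $(\mathbf X,Y)$ in the band, put
$$U=\frac{\mathbf X-\mathbf x}{\|\mathbf X-\mathbf x\|_2}\in\mathbb S^{m-1},\qquad Z=\mathbb I[Y\ne y].$$
We observe $n$ independent copies of $(U,Z)$. The regional probability in direction $\theta$ is
$$p(\theta)=\Pr\big(Z=1\mid \angle(U,\theta)\le\psi\big).\tag{1}$$
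This is SACA's $p_\gamma$ with angular resolution $\psi$.

Let $\sigma$ be the uniform probability on the sphere. The model $\mathcal P_R$ contains all laws under which $U$ has a $\sigma$-density $f$ with $1/R\le f\le R$. The function $\eta(u)=\Pr(Z=1\mid U=u)$ is arbitrary. SACA's assumption (A2) gives this model with $R=f_{\max}/f_{\min}$ for bands inside its probe domain. A cone has measure $v_m\le(\sin\psi)^{m-1}$, so some region is occupied with probability at most $nTRv_m$.

**From counts to widths.** The directions $\theta_1,\dots,\theta_T$ are drawn from $\sigma$, independently of each other and of the data. The *minimax width* $\varepsilon^*(m,n)$ is the infimum of all $\varepsilon$ for which some estimator, given the sample and the directions, satisfies
$$\sup_{P\in\mathcal P_R}\Pr\Big(\max_{t\le T}|\widehat p_t-p(\theta_t)|>\varepsilon\Big)\le\delta.\tag{2}$$
The probability includes the draw of the directions. SACA's own guarantee holds for each fixed grid.

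For acquisition we take $R=1$. A rule sees the directions and a pool of $M\ge n$ independent unlabeled cases. It labels $n$ of them, possibly using earlier outcomes to choose the next. We write $\varepsilon^*_{\rm acq}(m,n,M)$ for the corresponding width.

Throughout, $\psi\in(0,\pi/2)$, $R\ge1$, $T\ge1$, $\delta\in(0,1/2]$ and the integer $k\ge0$ are fixed while $m\to\infty$. We write $x\ll y$ for $x/y\to0$ and set
$$a=\cos\psi,\qquad s=a^{k+1},\qquad m_{\rm eff}=\frac{m}{\log(eM/n)}.$$

## 3 Reporting Without Regional Support

### 3.1 Matching the Sample on Polynomial Sets

For laws $P,P'$ of $(U,Z)$, define
$$\|P-P'\|_{[k]}=\max_{b\in\{0,1\}}\ \sup_{\deg Q\le k}\big|(P-P')(\{Q>0\}\times\{b\})\big|,\tag{3}$$
where $Q$ ranges over real polynomials on $\mathbb R^m$. Let $P_n$ be the empirical law. Enumerate a countable $L^1$-dense subset of $\mathcal P_R$, and let $\widehat P$ be its first member that minimizes $\|\widehat P-P_n\|_{[k]}$ to within $1/n$. We report the regional probabilities (1) of $\widehat P$.

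The fit does not use the probe directions. It also controls more than the moments of degree $k$. For example, half-spaces already determine the dependence of $\eta$ on any fixed number of coordinates, including products of high degree. Such products are the source of the heavy tails in polynomial regression.

### 3.2 Acquisition by Angular Extrapolation

Call $\langle U,\theta\rangle$ the *latitude* of a case. A pool offers many cases up to latitude about $m_{\rm eff}^{-1/2}$, whereas the region begins at latitude $a$. Put $w=m_{\rm eff}^{-1/2}/(2k+1)$ and give each probe its own $\lfloor M/T\rfloor$ pool cases.

For each probe, form $J$ groups, with $J$ a small constant multiple of $n$. A group takes one unused case with latitude $\tau_l\in[2lw,(2l+1)w]$ for each $l=0,\dots,k$. Label these cases and average over the groups the Lagrange extrapolation
$$\sum_{l=0}^k c_lZ_l,\qquad c_l=\prod_{l'\ne l}\frac{a-\tau_{l'}}{\tau_l-\tau_{l'}}.\tag{4}$$
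This rule ignores outcomes when selecting cases and runs in time polynomial in the size of the pool.

## 4 Theoretical Analysis

We ask how accurately empty regions can be reported, whether any method does better, and which assumptions are needed. Appendix B contains the formal statements and proofs.

**Reporting empty regions.** Theorem 1 shows that a bounded function asymptotically uncorrelated with all degree-$k$ polynomial sets has sub-Gaussian cone averages at scale $s$. Theorem 2 applies this to the estimator of Section 3.1. For $n\gg m^k$,
$$\limsup_m\varepsilon^*\le\frac{2R^2s}{\sqrt{\pi(1-s^2)}}\sqrt{\log\frac{4T}{\delta}}.\tag{5}$$
Up to constants, this is the width that $s^{-2}$ cases *inside* each region would give.

**Knowing how far reporting can improve.** Let $\Phi$ be the standard normal distribution function, and define $z_{T,\delta}$ by $(2\Phi(z_{T,\delta})-1)^T=1-\delta$. Theorem 3 shows that for $n\ll m^{k+1}$,
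$$\liminf_m\varepsilon^*\ge\Phi(sz_{T,\delta})-\tfrac12.\tag{6}$$
For $R=1$, the ratio of (5) to (6) tends to $2$ when $T/\delta\to\infty$ and the widths tend to zero. Corollary 1 converts the bounds into the sample size needed for accuracy $\varepsilon\le1/4$:
$$n^*=m^{\frac{\log N}{2\log\sec\psi}+O_{\psi,R}(1)},\qquad N=\varepsilon^{-2}\log\frac{2T}{\delta}.\tag{7}$$
Here $N$ is, up to constants, the count that SACA seeks in each region. For example, take $\psi=60^\circ$, $R=1$, $T=32$ and $\delta=\varepsilon=0.1$. Then $n\gg m^4$ suffices and $n\ll m^3$ does not, while SACA needs at least order $(2/\sqrt3)^m$ cases.

A polynomial fit of degree $k$ combined with Chebyshev's inequality gives (7) with $T/\delta$ in place of $\log(2T/\delta)$. Proposition 1 shows that no better analysis closes this gap: such fits need degree at least of order $\sqrt{\log(T/\delta)}$.

**Turning a larger pool into a smaller dimension.** For $R=1$ and $m_{\rm eff}^k\ll n\ll m_{\rm eff}^{k+1}$, Theorems 3 and 4 give
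$$\Phi(sz_{T,\delta})-\tfrac12\le\liminf_m\varepsilon^*_{\rm acq}\le\limsup_m\varepsilon^*_{\rm acq}\le\frac s2\sqrt{\frac T\delta}.\tag{8}$$
A pool of polynomial size thus lowers the threshold in (6) by at most a polylogarithmic factor. A pool of size $n\exp(\sqrt m)$ replaces $m$ by about $\sqrt m$. In both situations the pool misses every region with high probability, so SACA's acquisition objective is identically zero.

**What the assumptions provide.** Proposition 2 shows that exponentially many cases are needed if the direction is fixed, or if the upper bound on the density is removed. SACA's exponential requirement is therefore unavoidable for its fixed-grid guarantee.

## 5 Related Work

Learning through low-degree approximation goes back to Linial et al. (1993), with a Gaussian version by Klivans et al. (2008). Work on smoothed learning uses polynomial approximation of noise-smoothed functions (Chandrasekaran et al., 2024; Diakonikolas & Kane, 2026). Ghorbani et al. (2021) show that rotation-invariant kernel regression on the sphere learns the degree-$k$ projection when $n$ lies polynomially between $m^k$ and $m^{k+1}$. These results concern average error, and the staircase in $k$ is familiar from them. Our contribution is the optimal dependence on the confidence level, which polynomial fits cannot reach, and a lower bound for all estimators and acquisition rules.

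Our estimator is a minimum-distance estimator in the style of Yatracos (1985). Testing residuals against a class of sets also underlies multiaccuracy (Hébert-Johnson et al., 2018). The decomposition of Gaussian polynomials into nearly Gaussian pieces is due to De & Servedio (2014). De et al. (2017) combined it with noise operators, and Herry et al. (2024) developed a limiting version. Lemma 2 is a qualitative form of these results, proved here for completeness. To our knowledge, Theorem 1 and the minimax widths derived from it are new.

## 6 Conclusion

For random probes and bounded densities in high dimension, a region needs no cases of its own to be reported. Each additional factor of $m$ in the sample size shrinks the optimal width by about a factor of $\cos\psi$. These are limits of principle. The bound (5) comes from a compactness argument that does not say how large $m$ and $n/m^k$ must be, and a dimension-free density ratio is a strong assumption. Explicit thresholds, an efficient estimator attaining (5), and the dependence on $T/\delta$ in (8) remain open.

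## A Notation and Standard Results

| Symbol | Meaning |
|---|---|
| $\mathsf CD(\theta)$ | $\sigma$-average of $D$ over $\{u:\langle u,\theta\rangle\ge a\}$ |
| $\mathsf A_\tau D(\theta)$ | Uniform average of $D$ over $\{u:\langle u,\theta\rangle=\tau\}$ |
| $X,X'$ | $X'=aX+\sqrt{1-a^2}\,G$, with $X,G$ independent standard Gaussian vectors in $\mathbb R^m$ |
| $\mathsf OF(x)$ | Ornstein–Uhlenbeck average $\mathbb E[F(X')\mid X=x]$ |
| $\widetilde D(x)$ | $D(x/\lVert x\rVert_2)$ |
| $\lVert D\rVert_{[k]}$ | $\sup_{\deg Q\le k}\lvert\int_{\{Q>0\}}D\,d\sigma\rvert$ |
| $I_j(K)$ | Element of the $j$th Wiener chaos with symmetric kernel $K\in(\mathbb R^m)^{\otimes j}$ |

**(F1) Funk–Hecke and Laplace formulas** (Atkinson & Han, 2012, Chapter 2). For $m\ge3$, the operator $\mathsf A_\tau$ multiplies spherical harmonics of degree $j$ by
$$L_j(\tau)=\mathbb E\big(\tau+i\sqrt{1-\tau^2}\,W\big)^j.$$
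Here $W$ is a coordinate of a uniform point on $\mathbb S^{m-2}$, and $L_j$ is a polynomial of degree $j$. A coordinate of a uniform point on $\mathbb S^{m-1}$ has density proportional to $(1-\tau^2)^{(m-3)/2}$, variance $1/m$, and $2\ell$th moment at most $(2\ell/m)^\ell$.

**(F2) Gaussian analysis** (Nourdin & Peccati, 2012; Ledoux, 2001). The operator $\mathsf O$ is self-adjoint and multiplies the $j$th chaos by $a^j$. Polynomials of degree at most $j$ satisfy $\|F\|_4\le3^{j/2}\|F\|_2$. A centered $\Lambda$-Lipschitz function of a standard Gaussian vector satisfies $\Pr(|F|\ge\lambda)\le2e^{-\lambda^2/(2\Lambda^2)}$.

**(F3) Central limits in Wiener chaos** (Nualart & Peccati, 2005; Peccati & Tudor, 2005). If $I_j(K_m)$ has variance tending to $1$ and the contractions $K_m\otimes_lK_m$ tend to zero in norm for $1\le l<j$, then $I_j(K_m)\Rightarrow\mathcal N(0,1)$. A vector whose coordinates lie in chaoses of fixed orders converges jointly to a Gaussian if its covariance converges and each coordinate converges to a Gaussian.

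**(F4) Uniform convergence** (Vershynin, 2018, Chapter 8). A class of sets of VC dimension $v$ satisfies $\mathbb E\sup|P_n-P|\le C\sqrt{v/n}$. The sets $\{Q>0\}$ with $\deg Q\le k$ have VC dimension at most $\binom{m+k}{k}$.

## B Detailed Proof

### B.1 Cone Averages as Gaussian Noise

**Lemma 1 (Cone spectrum).** *For all $j\ge0$ and $\tau\in[-1,1]$,*
$$|L_j(\tau)-a^j|\le\frac{|\tau-a|+(m-1)^{-1/2}}{1-a}.\tag{9}$$
*The eigenvalue of $\mathsf C$ on degree $j$ is $a^j+o(1)$, uniformly in $j$. Moreover, $\|\mathsf O\widetilde D-\widetilde{\mathsf CD}\|_2\le o(1)\|D\|_2$, uniformly in $D\in L^2(\sigma)$.*

*Proof.* For complex $\zeta$ with $|\zeta|\le1$, factoring $\zeta^j-a^j$ gives $|\zeta^j-a^j|\le|\zeta-a|/(1-a)$. Taking $\zeta=\tau+i\sqrt{1-\tau^2}\,W$ in (F1) proves (9).

We have $\mathsf C=\mathbb E\mathsf A_\tau$, where $\tau$ has density proportional to $(1-\tau^2)^{(m-3)/2}$ on $[a,1]$. This $\tau$ tends to $a$ in probability, so (9) gives the claim about eigenvalues.

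Let $\tau'$ be the cosine of the angle between $X$ and $X'$. It tends to $a$ in probability by the law of large numbers. Rotation invariance makes $(\|X\|_2,\tau')$ independent of $X/\|X\|_2$ and gives
$$\mathsf O\widetilde D(r\theta)=\mathbb E\big[\mathsf A_{\tau'}D(\theta)\ \big|\ \|X\|_2=r\big].$$
By Jensen's inequality, $\|\mathsf O\widetilde D-\widetilde{\mathsf CD}\|_2^2\le\mathbb E\|\mathsf A_{\tau'}-\mathsf C\|_{\rm op}^2\,\|D\|_2^2$. The expectation tends to zero by (9). □

### B.2 Gaussian Coordinates

Fix a free ultrafilter on the dimensions $m$, and write $\operatorname{Lim}$ for limits along it. Finitely many such limits are attained together along an ordinary subsequence, so (F3) holds along the ultrafilter.

Let $\mathcal H$ be the Hilbert space ultraproduct of the Gaussian $L^2$ spaces. Its elements are $L^2$-bounded sequences $F=(F_m)$, modulo null sequences, with $\langle F,F'\rangle=\operatorname{Lim}\mathbb E F_mF'_m$. Let $\mathcal H_j$ be the closed subspace of sequences in the $j$th chaos, and put $\mathcal H_{\le j}=\mathcal H_0\oplus\dots\oplus\mathcal H_j$. By (F2), termwise multiplication is a well-defined continuous map $\mathcal H_{\le i}\times\mathcal H_{\le j}\to\mathcal H_{\le i+j}$.

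For $j\ge1$, call $Q\in\mathcal H_j$ *primitive* if it is orthogonal to every product $FF'$ with $F\in\mathcal H_i$, $F'\in\mathcal H_{j-i}$ and $1\le i<j$. A *coordinate system* is an orthonormal tuple $\mathbf Q=(Q^1,\dots,Q^r)$ of primitives, of degrees $j_1,\dots,j_r$. It defines an operator on functions on $\mathbb R^r$:
$$\mathsf S\phi(\xi)=\mathbb E\,\phi\Big(\big(a^{j_i}\xi_i+\sqrt{1-a^{2j_i}}\,G_i\big)_{i\le r}\Big),$$
where the $G_i$ are independent standard normals. This operator is self-adjoint for the standard Gaussian measure.

**Lemma 2 (Gaussian coordinates).**

*(i) Every element of $\mathcal H_{\le j}$ is a limit of elements $F(\mathbf Q)$, with $F$ a polynomial and $\mathbf Q$ a coordinate system.*

*(ii) For a coordinate system, $\mathbf Q_m\Rightarrow\mathcal N(0,I_r)$ along the ultrafilter. For bounded continuous $\phi$, we have $\mathsf O[\phi(\mathbf Q)]=(\mathsf S\phi)(\mathbf Q)$ in $\mathcal H$.*

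*Proof.* (i) Let $\mathcal A_j\subseteq\mathcal H_{\le j}$ be the span of the constants and of all products of primitives whose degrees sum to at most $j$. We show by induction that $\mathcal A_j$ is dense in $\mathcal H_{\le j}$. The case $j=0$ is clear.

Suppose $V\in\mathcal H_{\le j}$ is orthogonal to $\mathcal A_j$. By induction, $V$ is orthogonal to $\mathcal H_{\le j-1}$, so $V\in\mathcal H_j$. By induction and continuity of multiplication, $V$ is also orthogonal to every product in the definition of a primitive. Hence $V$ is primitive, so $V\in\mathcal A_j$ and $V=0$. Finally, Gram–Schmidt within each degree expresses any finite family of primitives linearly in a coordinate system.

(ii) Let $Q_m=I_j(K_m)$ represent a primitive of norm one, and fix $1\le i<j$. For symmetric tensors $B,B'$ of orders $i$ and $j-i$, the product formula gives
$$\mathbb E\big[I_j(K_m)I_i(B)I_{j-i}(B')\big]=j!\,\langle K_m,B\otimes B'\rangle.$$
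View $K_m$ as an $m^i\times m^{j-i}$ matrix. Its leading singular vectors can be taken to be symmetric tensors. Using them as $B,B'$, primitivity gives $\operatorname{Lim}\|K_m\|_{\rm op}=0$. The contraction over $j-i$ indices has norm
$$\|K_mK_m^\top\|_F\le\|K_m\|_{\rm op}\|K_m\|_F,$$
which also has limit zero. By (F3), $Q_m\Rightarrow\mathcal N(0,1)$.

Let $X''$ be a copy of $X'$ that is conditionally independent of it given $X$. Every coordinate of
$$\big(\mathbf Q_m(X),\mathbf Q_m(X'),\mathbf Q_m(X'')\big)$$
lies in a fixed chaos of the underlying Gaussian vector and has a Gaussian limit. Coordinates with different indices $i$ are asymptotically uncorrelated. For a given $i$, the three limiting correlations are $a^{j_i}$, $a^{j_i}$ and $a^{2j_i}$.

By (F3), the triple converges to $(\xi,\xi',\xi'')$, where $\xi$ is standard Gaussian and $\xi',\xi''$ are conditionally independent draws from the kernel of $\mathsf S$. Therefore
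$$\big\|\mathsf O[\phi(\mathbf Q)]-(\mathsf S\phi)(\mathbf Q)\big\|^2=\mathbb E\big[(\phi(\xi')-\mathsf S\phi(\xi))(\phi(\xi'')-\mathsf S\phi(\xi))\big]=0.\qquad\square$$

### B.3 An Inverse Theorem for Cone Averages

**Theorem 1 (Sub-Gaussian cone averages).** *Let $D_m:\mathbb S^{m-1}\to[-1,1]$ be measurable, with $\|D_m\|_{[k]}\to0$. For every $\lambda>0$,*
$$\limsup_m\ \sigma\big(|\mathsf CD_m|\ge\lambda\big)\le2\exp\Big(-\frac{\lambda^2}{2\Lambda^2}\Big),\qquad\Lambda=\sqrt{\frac2\pi}\,\frac{s}{\sqrt{1-s^2}}.$$

*Proof.* Choose the ultrafilter to contain a subsequence attaining the limsup. Put $V_m=\mathsf O\widetilde D_m$ and fix $\epsilon\in(0,\lambda^2)$. The part of $V_m$ in chaoses above order $j$ has norm at most $a^{j+1}$. By Lemma 2(i), there are a coordinate system $\mathbf Q$ and a polynomial $F$ with $\|V-F(\mathbf Q)\|\le\epsilon$.

The laws of $(\mathbf Q_m,\widetilde D_m,V_m)$ are tight, so they have a weak limit $(\xi,\Delta,\Upsilon)$ along the ultrafilter. Here $\xi$ is standard Gaussian and $|\Delta|\le1$. Lower semicontinuity gives $\mathbb E(\Upsilon-F(\xi))^2\le\epsilon^2$. Define $h(\xi)=\mathbb E[\Delta\mid\xi]\in[-1,1]$.

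We first identify $\Upsilon$. For bounded continuous $\phi$, self-adjointness and Lemma 2(ii) give
$$\mathbb E[\Upsilon\phi(\xi)]=\langle\widetilde D,\mathsf O[\phi(\mathbf Q)]\rangle=\mathbb E[h(\xi)\,\mathsf S\phi(\xi)]=\mathbb E[\mathsf Sh(\xi)\,\phi(\xi)].$$
Thus $\mathbb E[\Upsilon\mid\xi]=\mathsf Sh(\xi)$. Since conditional expectation is the best $L^2$ approximation,
$$\mathbb E\big(\Upsilon-\mathsf Sh(\xi)\big)^2\le\epsilon^2.\tag{10}$$

Next we use the hypothesis. Split $\xi=(\xi_{\rm lo},\xi_{\rm hi})$ according to whether $j_i\le k$. For any polynomial $Q$ of degree at most $k$, conditioning on $\|X\|_2$ gives
$$\big|\mathbb E\,\widetilde D_m(X)\,\mathbb I[Q(X)>0]\big|\le\|D_m\|_{[k]}.$$
Apply this to affine functions of the low coordinates of $\mathbf Q_m$. Hyperplanes have Gaussian measure zero, so in the limit $\mathbb E\Delta=0$ and $\mathbb E\,\Delta\,\mathbb I[\xi_{\rm lo}\in H]=0$ for every half-space $H$. A finite signed measure that vanishes on half-spaces is zero, by the Cramér–Wold theorem. Hence $\mathbb E[h(\xi)\mid\xi_{\rm lo}]=0$. The operator $\mathsf S$ acts separately on each coordinate and preserves Gaussian means, so
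$$\mathbb E[\mathsf Sh(\xi)\mid\xi_{\rm lo}]=0.\tag{11}$$

Finally, let $e$ be a unit vector supported on the high coordinates, where $a^{j_i}\le s$. Differentiating the Gaussian kernel and using $|h|\le1$ gives
$$|\partial_e\mathsf Sh|\le\mathbb E\Big|\sum_i e_i\frac{a^{j_i}}{\sqrt{1-a^{2j_i}}}G_i\Big|\le\Lambda.$$
Given $\xi_{\rm lo}$, the function $\mathsf Sh$ is therefore $\Lambda$-Lipschitz in $\xi_{\rm hi}$, and it is centered by (11). Gaussian concentration and (10) yield
$$\Pr(|\Upsilon|\ge\lambda)\le2\exp\Big(-\frac{(\lambda-\sqrt\epsilon)^2}{2\Lambda^2}\Big)+\epsilon.$$
By Lemma 1, $\Upsilon$ is also the weak limit of $\mathsf CD_m(\theta)$ for $\theta\sim\sigma$. The portmanteau theorem bounds the limsup in the statement by $\Pr(|\Upsilon|\ge\lambda)$. Letting $\epsilon\to0$ completes the proof. □

### B.4 Simultaneous Reporting

**Theorem 2 (Upper bound).** *Let $n\gg m^k$, and let $\varepsilon$ exceed the right side of (5). Then the estimator of Section 3.1 satisfies (2) for all sufficiently large $m$.*

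*Proof.* By construction, $\|\widehat P-P\|_{[k]}\le2\|P_n-P\|_{[k]}+1/n$. By (F4), there is a deterministic sequence $\alpha_m\to0$ such that $\|\widehat P-P\|_{[k]}\le\alpha_m$ with probability $1-o(1)$, uniformly over $\mathcal P_R$. Condition on a sample for which this holds.

Write $g_1=f\eta$ and $g_0=f(1-\eta)$, and define $\widehat f,\widehat g_0,\widehat g_1$ in the same way for $\widehat P$. The functions $D^b=(\widehat g_b-g_b)/R$ satisfy $|D^b|\le1$ and $\|D^b\|_{[k]}\le\alpha_m$. Since $p=\mathsf Cg_1/\mathsf Cf$ and $\mathsf C\widehat f\ge1/R$,
$$|\widehat p-p|=\frac{R\,|(1-p)\mathsf CD^1-p\,\mathsf CD^0|}{\mathsf C\widehat f}\le R^2\max_b|\mathsf CD^b|.$$

Theorem 1 holds uniformly over functions with these two bounds, because it can be applied to a sequence of near-maximizers. The probe directions are independent of $\widehat P$. A union bound over $b$ and $t$ therefore bounds the failure probability by
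$$4T\exp\Big(-\frac{\varepsilon^2}{2R^4\Lambda^2}\Big)+o(1).$$
The first term is strictly less than $\delta$ by the choice of $\varepsilon$. □

### B.5 Minimax Optimality

**Theorem 3 (Lower bound, with or without acquisition).** *If $1\le n\le M$ and $n\ll m_{\rm eff}^{k+1}$, then*
$$\liminf_m\varepsilon^*_{\rm acq}\ge\Phi(sz_{T,\delta})-\tfrac12.$$
*Taking $M=n$ gives (6) for every $R\ge1$.*

*Proof.* Put $j=k+1$. Draw a tensor $\Xi\in(\mathbb R^m)^{\otimes j}$ with independent standard normal entries, and set
$$Q(u)=\langle\Xi,u^{\otimes j}\rangle,\qquad f\equiv1,\qquad\eta(u)=\Phi\big(Q(u)/s\big).$$
The field $Q$ is Gaussian with covariance $\langle u,u'\rangle^j$. A guarantee for every $P$ also holds on average over this prior.

We first compute the target. Let $u,u'$ be independent and uniform in the cone around $\theta$. Then $\langle u,\theta\rangle\to a$ and $\langle u,u'\rangle\to a^2$ in probability. Hence $(Q(\theta),Q(u),Q(u'))$ converges in law to
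$$\big(G,\ sG+\sqrt{1-s^2}\,G',\ sG+\sqrt{1-s^2}\,G''\big),$$
with $G,G',G''$ independent standard normals. Also,
$$\mathbb E\Big[\Phi\Big(\frac{sG+\sqrt{1-s^2}\,G'}{s}\Big)\ \Big|\ G\Big]=\Phi(sG).$$
Writing the square of the cone average as an average over $u,u'$ gives
$$\mathbb E\big(p(\theta)-\Phi(sQ(\theta))\big)^2=\mathbb E\big[(\eta(u)-\Phi(sQ(\theta)))(\eta(u')-\Phi(sQ(\theta)))\big]\to0.\tag{12}$$

Next we bound what the labels reveal. Generate them as $Z_i=\mathbb I[Q(U_i)+sG_i>0]$, with independent standard normals $G_i$. For each case in the selected set $S$, give the rule the more informative value $Q(U_i)+sG_i$. Each selection depends only on what has already been seen, so it contributes no factor involving $\Xi$ to the likelihood. Given the full transcript, $\Xi$ is therefore Gaussian with covariance $(I+B)^{-1}$, where
$$B=s^{-2}\sum_{i\in S}U_i^{\otimes j}(U_i^{\otimes j})^\top.$$

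Let $\mathcal N(\mu,\Sigma)$ be the posterior law of $(Q(\theta_t))_{t\le T}$. Let $\Gamma=(\langle\theta_t,\theta_{t'}\rangle^j)_{t,t'}$, which tends to $I_T$ in probability. Since $I-B\preceq(I+B)^{-1}\preceq I$, we have $\Sigma\preceq\Gamma$ and
$$\operatorname{tr}(\Gamma-\Sigma)\le s^{-2}\sum_{t\le T}\sum_{i\in S}\langle U_i,\theta_t\rangle^{2j}.$$
Take $\ell=j+\lceil\log(M/n)\rceil$. For every selection rule, the power-mean inequality, Jensen's inequality and (F1) give
$$\mathbb E\sum_{i\in S}\langle U_i,\theta_t\rangle^{2j}\le n\Big(\frac1n\sum_{i\le M}\mathbb E\langle U_i,\theta_t\rangle^{2\ell}\Big)^{j/\ell}\le n\Big(\frac{2e\ell}{m}\Big)^j=O\Big(\frac{n}{m_{\rm eff}^{\,j}}\Big)\to0.$$
Thus $\Sigma\to I_T$ in probability, and $\mathbb E\|\mu\|_2^2=\mathbb E\operatorname{tr}(\Gamma-\Sigma)\to0$. The posterior converges in probability to $\mathcal N(0,I_T)$ in total variation.

Suppose now that (2) holds along a subsequence for some $\varepsilon<\Phi(sz_{T,\delta})-1/2$. Choose $\varepsilon'$ strictly between these two numbers. By (12) and the convergence of the posterior,
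$$1-\delta\le\Big(\sup_{c\in\mathbb R}\Pr\big(|\Phi(sG)-c|\le\varepsilon'\big)\Big)^T.$$
The density of $\Phi(sG)$ at $\Phi(x)$ is $s^{-1}\exp(-x^2(s^{-2}-1)/2)$. It is symmetric and unimodal about $1/2$, so the supremum is attained at $c=1/2$. The right side is then strictly less than $\Pr(|G|\le z_{T,\delta})^T=1-\delta$, a contradiction. □

**Corollary 1 (Minimax width and sample size).** *Put $\omega=\min\{1,s\sqrt{\log(2T/\delta)}\}$. There are absolute constants $c,C>0$ such that, for $m^k\ll n\ll m^{k+1}$,*
$$c\,\omega\le\liminf_m\varepsilon^*\le\limsup_m\varepsilon^*\le CR^2\omega.$$
*For fixed $\varepsilon\in(0,1/4]$, the least $n^*\ge1$ with $\varepsilon^*(m,n^*)\le\varepsilon$ satisfies (7) for all sufficiently large $m$.*

*Proof.* Gaussian tail bounds give $z_{T,\delta}\asymp\sqrt{\log(2T/\delta)}$ for $\delta\le1/2$, so (6) implies the lower bound. The upper bound follows from (5) when $s\le1/2$. Otherwise it follows from the trivial bound $\varepsilon^*\le1/2$.

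For the sample size, enlarge $C$ if necessary. The right side of (5) is below $\varepsilon$ when $a^{k+1}\sqrt N<1/(CR^2)$. For the smallest such $k$, the choice $n=m^{k+1}$ suffices. Since $\Phi^{-1}(1/2+\varepsilon)\le3\varepsilon$, the right side of (6) exceeds $\varepsilon$ when $a^{k+1}\sqrt N>C$. For the largest such $k$, no $n\le m^k$ suffices. Both values of $k$ are within $O_{\psi,R}(1)$ of $\log N/(2\log\sec\psi)$. If no $k\ge0$ meets the second condition, that ratio is itself $O_\psi(1)$. □

### B.6 Acquisition by Angular Extrapolation

**Theorem 4 (Acquisition upper bound).** *Let $R=1$, $n\le M$, $m_{\rm eff}\to\infty$ and $n\gg m_{\rm eff}^k$. For every $\varepsilon>\frac s2\sqrt{T/\delta}$, the rule of Section 3.2 uses at most $n$ labels and satisfies (2) for all sufficiently large $m$.*

*Proof.* Constants in this proof may depend on $k$ and $T$. On $[0,m_{\rm eff}^{-1/2}]$, the latitude density is at least
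$$c\sqrt m\,e^{-m/m_{\rm eff}}=c\sqrt m\,\frac{n}{eM}.$$
Each of the $k+1$ intervals has length $w\ge m^{-1/2}/(2k+1)$, so it has probability at least $c'n/M$. Take $J=\lfloor c''n\rfloor$ with $c''$ small enough. Then $(k+1)TJ\le n$, and Chernoff's inequality shows that all groups can be formed with probability $1-o(1)$. If they cannot, the rule reports $1/2$.

Fix a probe $\theta$ and condition on the latitudes in its part of the pool, assuming its groups can be formed. These latitudes are independent of $\theta$. Given $\theta$ as well, the selected labels are independent, with means $\mathsf A_{\tau_l}\eta(\theta)$. The nodes in a group are at least $w$ apart, so $|c_l|\le w^{-k}$. The conditional variance of the estimate is at most
$$(k+1)w^{-2k}/J=O(m_{\rm eff}^k/n)=o(1).$$

The conditional mean is $\mathsf B\eta(\theta)$, where $\mathsf B$ is the average over groups of $\sum_lc_l\mathsf A_{\tau_l}$. For $j\le k$, interpolation is exact, so $\mathsf B$ has eigenvalue $L_j(a)=a^j+o(1)$ on degree $j$. For $j>k$, the complex number in (F1) has modulus at most $\min\{1,|\tau|+|W|\}$. Hence
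$$|L_j(\tau_l)|\le\mathbb E(|\tau_l|+|W|)^{k+1}=O(w^{k+1}),$$
and the eigenvalue of $\mathsf B$ is $O(w)$, uniformly in $j>k$.

Lemma 1 now gives $\|\mathsf B-\mathsf C\|_{\rm op}\le s+o(1)$. Both operators fix constants, and $\|\eta-1/2\|_2\le1/2$. Averaging over $\theta$, the mean squared error is at most $s^2/4+o(1)$. Markov's inequality and a union bound give failure probability at most $Ts^2/(4\varepsilon^2)+o(1)$, which is eventually below $\delta$. □

### B.7 Limits of Polynomial Estimators

**Proposition 1 (Degree lower bound).** *There is a constant $C=C(\psi)$ such that the following holds for each fixed $k$ and all sufficiently large $m$. Suppose an estimator computes a function $\widehat p$ from the sample alone, and $\{\widehat p>1/2\}=\{Q>0\}$ for some polynomial $Q$ of degree at most $k$. If it satisfies (2) with $\varepsilon=1/7$, for any sample size, then*
$$\log\frac{T}{2\delta}\le C(k+1)^2.$$

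The hypothesis covers polynomial fits, with or without clipping to $[0,1]$. With $k$ doubled, it covers ratios of such polynomials wherever they are defined.

*Proof.* Take $f\equiv1$ and $\eta(u)=\frac12+\frac12\cos(\sqrt m\,\langle u,e_1\rangle)$. Write $x=\sqrt m\,\langle\theta,e_1\rangle$. For $u$ uniform in the cone, $\sqrt m\,\langle u,e_1\rangle$ converges in law to $ax+\sqrt{1-a^2}\,G$. Hence, uniformly for bounded $x$,
$$p(\theta)=\tfrac12+\tfrac12e^{-(1-a^2)/2}\cos(ax)+o(1).$$
For $l=0,\dots,2k+1$, let $E_l=\{\theta:|ax-l\pi|\le\pi/3\}$. Since $e^{-1/2}/4>1/7$, we have $(-1)^l(p-1/2)>1/7$ on $E_l$ for large $m$. An accurate report thus needs $Q>0$ on $E_l$ for even $l$, and $Q\le0$ for odd $l$.

On a meridian from $e_1$ to $-e_1$, the function $Q$ is a trigonometric polynomial of degree at most $k$. If the meridian held an accurate point in every $E_l$, then $Q-\epsilon$ would change sign $2k+1$ times for small $\epsilon>0$. This is impossible. So on every meridian, some $E_l$ is inaccurate throughout.

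Under $\sigma$, the variable $x$ is independent of the meridian and is asymptotically standard normal. The inaccurate directions therefore have measure at least $\min_l\sigma(E_l)\ge\beta$, where $\beta=e^{-C(k+1)^2}$. Then (2) forces $(1-\beta)^T\ge1-\delta$, so $T\beta\le-\log(1-\delta)\le2\delta$. □

### B.8 Necessity of the Assumptions

**Proposition 2 (Exponential barriers).** *Let $\varepsilon<1/2$, $\delta<1/2$ and $n\ge1$.*

*(i) If (2) holds over $\mathcal P_1$ for one fixed direction, then $n\ge(1-2\delta)(\sin\psi)^{-(m-1)}$.*

*(ii) If (2) holds for random directions and all laws under which the distribution of $U$ dominates $\sigma/2$, then $n\ge\frac15(1-2\delta)(\sin\psi)^{-(m-1)/2}$.*

*Proof.* (i) Compare $\eta\equiv0$ with the indicator of the cone. The targets are $0$ and $1$, and the sample laws differ by at most $nv_m$ in total variation. Hence $2\delta\ge1-nv_m$.

(ii) Draw $J$ independent uniform points on the sphere. For $b\in\{0,1\}$, let $P_b$ put half its mass on $\sigma$ with label $b$, and half uniformly on these points with label $1-b$. Unless the sample draws the same point twice, it can be coupled to uniform directions with independent fair labels. After averaging over the points, the two sample laws thus differ by at most $n^2/J$ in total variation.

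Under $P_b$, we have $p(\theta_1)=b$ unless one of the points lies in the first cone. That event has probability at most $Jv_m$. Thresholding $\widehat p_1$ at $1/2$ therefore identifies $b$ with error at most $\delta+Jv_m$ under each hypothesis. It follows that
$$1-2\delta\le n^2/J+2Jv_m.$$
Taking $J=\lceil n/\sqrt{v_m}\rceil$ gives $1-2\delta\le5n\sqrt{v_m}$. □
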